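# A Short Proof That Proxies Reduce Preference Learning to a Low-Dimensional Adapter

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2024) give conditions under which a language model fitted to proxy preferences becomes the true policy once a Lipschitz map of a low-dimensional simplex is inserted into it. They also bound the number of expert comparisons needed to learn this map. Their construction follows the centroid of a moving polytope through triangulations and changes in its vertex set. We show that this geometry can be avoided. The adapter only has to satisfy finitely many linear inequalities, and solving them one unknown at a time preserves Lipschitz continuity. A counting argument then gives the sample complexity bound, with a leading term smaller by a factor $D^{D/2}$ in latent dimension $D$.

## 1 Introduction

Large Language Models (LLMs) are often aligned using the judgements of raters who stand in for experts. A hospital, for example, may have many comparisons made by trainees and only a few made by consultants. Fitting the trainees' preferences reproduces their mistakes, yet those preferences still reveal which cases are alike and which answers are possible.

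Zhu et al. (2024) make this precise with a result in two parts. First, under four conditions, the true policy is obtained from any suitable factorisation of the proxy policy by inserting a Lipschitz *adapter* on a $D$-dimensional simplex (their Theorem 3). Second, the expert data needed to learn the adapter is governed by $D$ (their Theorem 5). Theorem numbers and descriptions of their proofs refer to the arXiv version.

The main obstacle is that the linear layer of the factorisation need not be injective. Many adapter values then give the correct output, and one must be chosen for each prompt in a Lipschitz way. The original proof chooses the centroid of the admissible values, and most of its work goes into studying how that centroid moves. We ask: *is there a choice that is Lipschitz by construction?*

Our contributions are:

- We construct the adapter by Fourier–Motzkin elimination, setting each unknown to the largest of its lower bounds. This uses no centroids, triangulations, pseudoinverses or structure theory of polytopes.
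- We derive the rates from one counting lemma. It recovers the original covering bound, sharpens the sample bound, and also gives the bound without proxies.

Beyond elementary facts, the proofs use only Hoeffding's inequality and the fact that Euclidean projection onto a closed convex set is 1-Lipschitz.

## 2 Preliminaries

Let $\mathcal X$ and $\mathcal Y$ be the countable sets of prompts and completions, and let $\mathcal P_{\mathcal Y}$ be the set of strictly positive distributions on $\mathcal Y$. A policy is a map $\pi:\mathcal X\to\mathcal P_{\mathcal Y}$. Fix a reference policy $\pi_{\rm ref}$ and a constant $\beta>0$. We compare distributions by the possibly infinite distance
$$d(q,q')=\beta\sup_y\left|\log\frac{q(y)}{q'(y)}\right|.$$

**Preference feedback and implicit rewards.** The implicit reward of $\pi$ is $r_\pi(x,y)=\beta\log\big(\pi(y|x)/\pi_{\rm ref}(y|x)\big)$. Direct preference optimisation (Rafailov et al., 2023) scores a comparison $z=(x,y_w,y_l)$ by
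$$\ell_\pi(z)=\log\sigma\big(r_\pi(x,y_w)-r_\pi(x,y_l)\big),$$
where $\sigma$ is the logistic function. For an arbitrary distribution $G$ of comparisons, let $R(\pi)=\mathbb E_G\,\ell_\pi$. Let $\hat R_n(\pi)$ be the average of $\ell_\pi$ over $n$ independent draws from $G$.

**Notation.** We write $\|\cdot\|$ for a fixed $p$-norm, $1\le p\le\infty$, and for its operator norm. For $D\ge1$, the simplex $\Delta^D=\{u\in\mathbb R^{D+1}:u\ge0,\ \sum_iu_i=1\}$ has diameter at most $2$. A *$t$-net* of a metric space is a subset within distance $t$ of every point. We abbreviate $\langle s\rangle=\max\{1,s\}$.

## 3 Conditions on Proxy Feedback

Let $\pi^\dagger$ be the true policy and $\tilde\pi$ the proxy policy. The conditions are those of Zhu et al. The first two say that trainees group cases as consultants do and can produce every answer distribution that a consultant would.

**Condition 1 (Shared level sets).** $\pi^\dagger(x)=\pi^\dagger(x')$ exactly when $\tilde\pi(x)=\tilde\pi(x')$.

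**Condition 2 (Image inclusion).** $\pi^\dagger(\mathcal X)\subseteq\tilde\pi(\mathcal X)$.

The other two are quantitative.

**Condition 3 (Finite-dimensional encoding).** There are a convex polytope $\mathcal V\subset\mathbb R^N$ with $D+1$ vertices and a *decoder* $\phi:\mathcal V\to\mathcal P_{\mathcal Y}$ such that $\tilde\pi(\mathcal X)\subseteq\phi(\mathcal V)$ and
$$\|v-v'\|/L_{\phi^{-1}}\le d(\phi(v),\phi(v'))\le L_\phi\|v-v'\|\qquad(v,v'\in\mathcal V).$$

We allow any $N$, and the vertices may be affinely dependent.

**Condition 4 (Lipschitz correction).** For some $L_0$ and all $x,x'$,
$$d(\pi^\dagger(x),\pi^\dagger(x'))\le L_0\,d(\tilde\pi(x),\tilde\pi(x')).$$

This is the Lipschitz continuity of $\pi^\dagger\circ\tilde\pi^{-1}$, written out on prompts. In this form it needs no set-valued inverse, and we make no separate use of Condition 1.

## 4 Adapting the Proxy Policy

A *factorisation* of $\tilde\pi$ consists of a decoder $\phi$ as in Condition 3, a matrix $\Theta\in\mathbb R^{N\times(D+1)}$ and an encoder $\tau:\mathcal X\to\Delta^D$, such that $\Theta\tau(x)\in\mathcal V$ and $\tilde\pi(x)=\phi(\Theta\tau(x))$ for all $x$. Nothing is assumed about the rank of $\Theta$ or the regularity of $\tau$.

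**Theorem 1 (Zhu et al., Theorem 3).** *Under Conditions 1–4, $\tilde\pi$ has a factorisation. For every factorisation $(\phi,\Theta,\tau)$, there is a Lipschitz map $\bar\pi^\dagger:\Delta^D\to\Delta^D$ with*
$$\pi^\dagger=\phi\circ\Theta\circ\bar\pi^\dagger\circ\tau .$$

*Proof.* See Appendix A. ∎

The idea is that the adapter's value $u$ at $\tau(x)$ must solve
$$u\ge0,\qquad \sum_iu_i=1,\qquad \Theta u=\phi^{-1}(\pi^\dagger(x)).\tag{1}$$
Only the right-hand side depends on $x$. Elimination therefore produces one formula for a solution, valid for every prompt and built from linear combinations, maxima and minima.

Theorem 1 supports the two-stage procedure of Zhu et al.: fit $(\phi,\Theta,\tau)$ to proxy data, freeze it, and fit the adapter to expert data.

## 5 Convergence Rates

### 5.1 Metrics and Hypothesis Classes

As in the original analysis, we study the second stage with the factorisation known and $\Theta\Delta^D\subseteq\mathcal V$, so that every adapter defines a policy. Put $K=L_\phi\|\Theta\|$, leaving aside the trivial case $\Theta=0$, and fix $C,L>0$.

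**Definition 1.** Let $\mathring\Pi$ be the set of policies with $\|r_\pi\|_\infty\le C$, with the metric
$$d_r(\pi,\pi')=\|r_\pi-r_{\pi'}\|_\infty=\sup_x d(\pi(x),\pi'(x)).$$
Let $\Pi\subseteq\mathring\Pi$ consist of those policies of the form $\phi\circ\Theta\circ\bar\pi\circ\tau$, where $\bar\pi:\Delta^D\to\Delta^D$ is $L$-Lipschitz.

For $\mathcal H\subseteq\mathring\Pi$, let $\operatorname{Cov}(\mathcal H,t)$ be the least size of a $t$-net. Given $\epsilon>0$ and $0<\omega<1$, we say that *$n$ samples suffice for $\mathcal H$* if, for every $G$,
$$P\Big(\sup_{\pi\in\mathcal H}|R(\pi)-\hat R_n(\pi)|\ge\epsilon\Big)\le\omega .$$

### 5.2 Sample Complexity With and Without Proxies

**Theorem 2 (Zhu et al., Theorem 5, sharpened).** *For all $\kappa,\delta>0$,*
$$\operatorname{Cov}(\Pi,\,2\kappa+2KL\delta)\le\langle4K/\kappa\rangle^{D\langle4/\delta\rangle^D}.\tag{2}$$
*If $\kappa\le2K\sqrt D$ and $\delta\le2\sqrt D$, then also*
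$$\operatorname{Cov}(\Pi,\,3\kappa+3KL\delta)\le\big(2K\sqrt D/\kappa\big)^{D(2\sqrt D/\delta)^D}.\tag{3}$$
*Moreover, $n$ samples suffice for $\Pi$ whenever*
$$n\ge\frac{18C^2}{\epsilon^2}\left[D\Big\langle\frac{96KL}{\epsilon}\Big\rangle^{D}\log\Big\langle\frac{96K}{\epsilon}\Big\rangle+\log\frac2\omega\right].\tag{4}$$

*Proof.* See Appendix B.1. ∎

Without proxies, prompts are compared through a generic embedding $f:\mathcal X\to\mathbb R^{D'}$. The original proof for this case restricts outputs to a feasible set and takes two covering estimates as given. We state them as hypotheses.

**Theorem 3 (cf. Zhu et al., Theorem 6).** *Let $F\subseteq\mathcal P_{\mathcal Y}$ and $E'>0$. Suppose that, for all $\delta,\kappa>0$, the set $f(\mathcal X)$ has a $\delta$-net of size at most $\langle2E'\sqrt{D'}/\delta\rangle^{D'}$ and $F$ has a $\kappa$-net of size at most $\langle2KLE'\sqrt{D'}/\kappa\rangle^{D'}$. Let $\mathcal H$ consist of the policies $g\circ f\in\mathring\Pi$ where $g:f(\mathcal X)\to F$ is $KL$-Lipschitz. Then $n$ samples suffice for $\mathcal H$ whenever*
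$$n\ge\frac{18C^2}{\epsilon^2}\Big[D'B^{D'}\log B+\log\frac2\omega\Big],\qquad B=\Big\langle\frac{48KLE'\sqrt{D'}}{\epsilon}\Big\rangle .$$

*Proof.* See Appendix B.2. ∎

**Discussion.** Inequality (3) is the original covering bound. The original sample bound has $96\sqrt D$ in both places where (4) has $96$. It also prints the confidence term without the factor $\epsilon^{-2}$, although its own tail estimate requires that factor. Appendix C explains this correction and the other points on which we make the statements precise.

Suppose that $\|r_{\pi^\dagger}\|_\infty\le C$ and that $L$ is at least the Lipschitz constant from Theorem 1. Then $\pi^\dagger\in\Pi$. Under (4), with probability at least $1-\omega$, any maximiser $\hat\pi$ of $\hat R_n$ over $\Pi$ satisfies $R(\hat\pi)\ge R(\pi^\dagger)-2\epsilon$. The benefit of the proxy is the exponent $D$ in place of $D'$. As in the original paper, this compares two upper bounds.

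## 6 Related Work

**Learning from proxy preferences.** The setting, conditions and parametrisation are due to Zhu et al. (2024), whose proof is the only earlier one we know. That proof defines the latent correction only at encoded prompts. Ours includes the extension to the whole simplex, using the formula of McShane (1934).

**Choosing barycentric coordinates.** It is classical that systems such as (1) have well-behaved solutions. Kalman (1961) obtains continuous coordinates on any polytope, and the lifting theorem of Walkup and Wets (1969) gives piecewise linear ones. One can also triangulate the polytope (Difonzo, 2023, Proposition 4.7), or combine the error bound of Hoffman (1952) with the Steiner point. These routes to a Lipschitz solution each rest on a separate theorem about convex sets. We use only the textbook elimination step of Fourier and Motzkin (Schrijver, 1986, §12.2), which Jiang and Luli (2026) also employ in studying smooth solutions of inequalities with variable coefficients. Our contribution is to apply it to the adapter problem.

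**Covering Lipschitz classes.** Recording rounded values on a net, and bounding nets by volume, are standard devices of metric entropy (Kolmogorov and Tikhomirov, 1959). The passage from a cover to generalisation is also standard, and Zhu et al. take it from Elesedy (2022). They build their cover from piecewise constant policies, whose boundedness must then be checked. We choose representatives from the class itself, so no such check arises.

## 7 Conclusion

The adapter theorem follows from the closure of Lipschitz functions under linear combinations, maxima and minima. Its sample complexity follows from counting tables of rounded values. Like the original result, ours takes the first stage to be exact and does not address errors in the learned factorisation.

## A Proof of Theorem 1

**Lemma 4.** *Let $\mathcal X$ carry a pseudometric, let $A\in\mathbb R^{k\times m}$ be a fixed matrix, and let $b:\mathcal X\to\mathbb R^k$ be Lipschitz. If $Au\le b(x)$ is solvable for every $x$, then it has a solution $u(x)$ that is Lipschitz in $x$.*

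*Proof.* We induct on $m$, the case $m=0$ being trivial. Write $u=(w,t)$ with $t\in\mathbb R$. After division by the coefficient of $t$, each inequality involving $t$ reads
$$t\ge l_i(x,w)\qquad\text{or}\qquad t\le h_j(x,w),$$
where each bound is a Lipschitz function of $x$ plus a linear function of $w$. Replace these inequalities by $l_i\le h_j$ for all pairs $(i,j)$, and keep those not involving $t$.

The new system has the same form and $m-1$ unknowns. It is solvable for every $x$, since it follows from the old one. By induction it has a Lipschitz solution $w(x)$. Set
$$t(x)=\max_i\, l_i(x,w(x)).$$
If there are no lower bounds, use $\min_jh_j(x,w(x))$, and if there are no bounds at all, use $0$. Then $t$ is Lipschitz and $(w(x),t(x))$ solves the original system. ∎

*Proof of Theorem 1.*

**Step 1. A factorisation exists.** Take $\phi$ from Condition 3 and let the columns of $\Theta$ be the vertices of $\mathcal V$. Then $\Theta\Delta^D=\mathcal V$, so we may choose $\tau(x)\in\Delta^D$ with $\Theta\tau(x)=\phi^{-1}(\tilde\pi(x))$.

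**Step 2. Solve for the adapter on prompts.** Now let $(\phi,\Theta,\tau)$ be any factorisation, and give $\mathcal X$ the pseudometric $\|\tau(x)-\tau(x')\|$. By Condition 2, each $\pi^\dagger(x)$ equals $\tilde\pi(x^*)$ for some prompt $x^*$. Hence $v(x)=\phi^{-1}(\pi^\dagger(x))$ is defined, and $u=\tau(x^*)$ solves (1). By Conditions 3 and 4,
$$\|v(x)-v(x')\|\le L_{\phi^{-1}}L_0\,d(\tilde\pi(x),\tilde\pi(x'))\le L_{\phi^{-1}}L_0L_\phi\|\Theta\|\,\|\tau(x)-\tau(x')\|.$$
So Lemma 4 applies to (1), with each equation written as two inequalities. It gives $a:\mathcal X\to\Delta^D$ with $\Theta a=v$, whose coordinates $a_i$ are $\lambda$-Lipschitz for some $\lambda$.

**Step 3. Extend to the simplex.** Define $H:\Delta^D\to\mathbb R^{D+1}$ by
$$H_i(u)=\inf_{x'\in\mathcal X}\big\{a_i(x')+\lambda\|u-\tau(x')\|\big\}.$$
Each $H_i$ is an infimum of nonnegative $\lambda$-Lipschitz functions, so it is finite and $\lambda$-Lipschitz. At $u=\tau(x)$ every term is at least $a_i(x)$, with equality for $x'=x$. Thus $H\circ\tau=a$.

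Let $\bar\pi^\dagger$ be $H$ followed by Euclidean projection onto $\Delta^D$. This map is Lipschitz, because all norms on $\mathbb R^{D+1}$ are equivalent. The projection fixes $a(x)$, so
$$\phi\big(\Theta\bar\pi^\dagger(\tau(x))\big)=\phi(\Theta a(x))=\phi(v(x))=\pi^\dagger(x).\qquad∎$$

## B Proofs of the Convergence Rates

**Lemma 5.** *Let $U$ be a metric space with a $\delta$-net of size at most $M$, let $F\subseteq\mathcal P_{\mathcal Y}$ have a $\kappa$-net of size at most $Q$, and fix $e:\mathcal X\to U$. Suppose that each policy in $\mathcal H\subseteq\mathring\Pi$ equals $g\circ e$ for some $\Lambda$-Lipschitz $g:U\to F$. Then*
$$\operatorname{Cov}(\mathcal H,\,2\kappa+2\Lambda\delta)\le Q^M.$$
*If $\kappa=\Lambda\delta=\epsilon/24$, then any $n\ge18C^2\epsilon^{-2}\big(M\log Q+\log(2/\omega)\big)$ samples suffice for $\mathcal H$.*

*Proof.* Fix one $g$ for each policy. At each point $s$ of the $\delta$-net, record a point of the $\kappa$-net within $\kappa$ of $g(s)$. At most $Q^M$ tables arise. If $g$ and $g'$ have the same table, then for any $u\in U$ and a net point $s$ within $\delta$ of it,
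$$d(g(u),g'(u))\le\Lambda\delta+d(g(s),g'(s))+\Lambda\delta\le2\kappa+2\Lambda\delta .$$
Choosing one policy for each table that occurs gives the required net $\mathcal N\subseteq\mathcal H$.

For the second claim, $\mathcal N$ has radius $\epsilon/6$. Since $\log\sigma$ is 1-Lipschitz, $|\ell_\pi-\ell_{\pi'}|\le2d_r(\pi,\pi')$. Replacing a policy by its representative therefore changes each of $R$ and $\hat R_n$ by at most $\epsilon/3$, and
$$\sup_{\mathcal H}|R-\hat R_n|\le\max_{\mathcal N}|R-\hat R_n|+2\epsilon/3 .$$
Each $\ell_\pi$ takes values in $[\log\sigma(-2C),\log\sigma(2C)]$, an interval of length $2C$. By Hoeffding (1963), an average of $n$ independent variables in such an interval deviates from its mean by $\eta$ or more with probability at most $2e^{-n\eta^2/(2C^2)}$. Taking $\eta=\epsilon/3$ and summing over $\mathcal N$ bounds the failure probability by $2Q^Me^{-n\epsilon^2/(18C^2)}\le\omega$. ∎

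**Lemma 6.** *For every $t>0$, $\Delta^D$ has a $t$-net of size at most $\langle4/t\rangle^D$.*

*Proof.* One point suffices if $t\ge2$. Otherwise let $S\subseteq\Delta^D$ have pairwise distances greater than $t$. The sets $s+\frac t2\Delta^D$, for $s\in S$, are disjoint because $\Delta^D$ has diameter at most $2$. They all lie in $(1+\frac t2)\Delta^D$. Comparing $D$-dimensional volumes gives $|S|\le(1+2/t)^D\le(4/t)^D$. A largest such $S$ is a $t$-net. ∎

### B.1 Proof of Theorem 2

Apply Lemma 5 with $U=\Delta^D$, $e=\tau$, $F=\phi(\Theta\Delta^D)$ and $\Lambda=KL$. The map $\phi\circ\Theta$ is $K$-Lipschitz, so it sends a $(\kappa/K)$-net of $\Delta^D$ to a $\kappa$-net of $F$. By Lemma 6 we may take
$$M=\langle4/\delta\rangle^D,\qquad Q=\langle4K/\kappa\rangle^D .$$
This proves (2) and (4).

For (3), use (2) at $(3\kappa/2,3\delta/2)$, which replaces the constant $4$ by $8/3$. This is at most $2\sqrt D$ when $D\ge2$. When $D=1$, the simplex is a segment of length at most $2$ and has a $t$-net of $\lceil1/t\rceil\le\langle2/t\rangle$ points. The same argument then gives the constant $4/3\le2$. In the stated range both ratios in (3) are at least $1$, so the brackets can be dropped. ∎

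### B.2 Proof of Theorem 3

Apply Lemma 5 with $U=f(\mathcal X)$, $e=f$ and $\Lambda=KL$. At $\kappa=\Lambda\delta=\epsilon/24$, the hypotheses allow $M=Q=B^{D'}$. ∎

## C Reading the Original Statements

This appendix is not used in the proofs. It explains four points on which the printed statements need to be made precise. For the first three, take two completions and let $q_s\propto(1,e^{s/\beta})$ for $s\in[0,1]$. Then $|s-t|/2\le d(q_s,q_t)\le|s-t|$, so $s\mapsto q_s$ is a decoder. Identify $\Delta^1$ with $[0,1]$, and set $\pi_{\rm ref}\equiv q_0$ and $C=1$.

**The decoder.** Both clauses of the adapter theorem refer to decoders satisfying Condition 3. The second clause fails without the lower Lipschitz bound. Index prompts by the rationals in $[0,1]$, and let $\tilde\pi(x)=q_x$ and $\pi^\dagger(x)=q_{1-x}$. Decoding by $v\mapsto q_{v^2}$ and encoding by $\sqrt x$ forces the adapter to equal $\sqrt{1-u^2}$ on a dense set, so it is not Lipschitz.

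**The scales in (3).** Some upper limit on each scale is needed. If $\kappa>2K\sqrt D$, the right side is below $1$. If $\delta\to\infty$ with $L=\delta^{-2}$, the right side tends to $1$ and the radius tends to $3\kappa$. For $\kappa<1/12$, the constant policies $q_0$ and $q_1$ then still need two balls.

**The confidence term.** Solving the tail estimate of Zhu et al. for $n$ gives a term of order $\epsilon^{-2}\log(1/\omega)$, as in (4). This order is necessary even for one policy. Take $\pi\equiv q_1$, with either completion equally likely to beat the other. Then $\hat R_n$ is a rescaled fair binomial variable, whose large-deviation rate at distance $\epsilon$ is of order $\epsilon^2$.

**The feasible set in Theorem 3.** Outputs must be restricted. Take one prompt, a uniform reference on $m$ completions, and independent uniform $y_w,y_l$. For fixed $n$ and large $m$, the $2n$ sampled completions are distinct with probability close to $1$. Multiply the winners' probabilities by $1+\gamma$ and the losers' by $1-\gamma$, for a small fixed $\gamma>0$. The resulting policy is 0-Lipschitz and lies in $\mathring\Pi$. It has $\hat R_n=\log\sigma\big(\beta\log\frac{1+\gamma}{1-\gamma}\big)$, while $R\to\log\sigma(0)$ as $m\to\infty$. No sample size independent of the output set can therefore suffice.
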